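\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bmu}{\bm{\mu}}
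\newcommand{\bth}{\bm{\theta}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\bOm}{\bm{\Omega}}
\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\bf Log Marginal Likelihoods with Polylogarithmic Error for Latent Regression Models with Proportionally Many Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study marginal likelihoods in latent Gaussian regression with a log-concave link, including probit, tobit and Poisson log-normal regression, when the number of covariates is a fixed fraction of the sample size $n$. The coefficients have a $g$-prior with fixed $g$, and the latent variance is given. In this regime, the variational Bayes criterion of Zens and Steel underestimates the probit log marginal likelihood by at least a constant times $n$. We prove that moment matching, in the form of expectation propagation (EP), reduces the error to a power of $\log n$ with high probability. It also recovers the entire posterior mean vector to within $n^{-1/2}$ posterior standard deviations, up to logarithms. These results assume independent observations, Gaussian covariates with comparable covariance matrices, and a mild tail condition on the outcomes. The regression model may be misspecified. A key step, valid without any distributional assumption, is that the EP objective is geodesically convex, so that EP has exactly one fixed point with proper cavities. Finally, in a correctly specified model, one EP fit gives asymptotically exact Bayes factors in closed form for all models that add up to $n^{1/3-\epsilon}$ weak Gaussian covariates to the fitted one.
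\end{abstract}

\section{Introduction}

Many regression models for binary, censored and count data place a link on top of a Gaussian linear model. An unobserved variable
\begin{equation}\label{eq:model}
z_i=\bx_i^\top\bb+\varepsilon_i,\qquad \varepsilon_i\sim\N(0,1),\qquad \bb\in\R^d,\qquad i=1,\dots,n,
\end{equation}
determines the distribution $p(y_i|z_i)$ of the outcome. Probit, tobit, rounded count (STAR) and Poisson log-normal (PLN) regression all have this form. Bayesian variable selection and model averaging require the marginal likelihood $p(\by)$ of each candidate model, and this integral has no closed form.

\citet{zs} approximate $p(\by)$ by inserting a mean-field variational fit into the candidate's formula, which defines their \textit{variational Bayes criterion} (VBC). They also propose \textit{approximate variational Bayes} (AVB), in which the latent data are fitted once under a baseline model and reused for all others. Their theory holds the number of covariates fixed. The first open direction they name is the case in which it grows in proportion to $n$.

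Three difficulties arise in that regime. First, each linear predictor $\bx_i^\top\bb$ keeps a posterior variance of order one, so expansions around the mode are not accurate. Second, small errors per observation or per coefficient add up to errors of order $n$. Third, the available theory for proportional dimensions concerns the leading term of $\log p(\by)$, which is of order $n$, whereas model comparisons take place on a much finer scale.

In this article, we work with a log-concave link and a $g$-prior with fixed $g$. We show that the probit VBC then errs by at least a constant times $n$ on the log scale, and we study the correction obtained from expectation propagation (EP; \citealp{ow00}; \citealp{minka}). We prove three results. First, for every design of full column rank without zero rows, EP has a unique fixed point with proper cavities, and this point minimizes a geodesically convex function. Second, for independent Gaussian rows with comparable covariances and a mild tail condition on the outcomes, the EP log marginal likelihood is accurate up to a power of $\log n$, and the EP mean up to about $n^{-1/2}$ in Mahalanobis distance. This is the main result. It requires neither a correct model nor a weak signal. Finally, for a correctly specified model with further Gaussian covariates whose effects are weak, we obtain an analogue of AVB. A single fit of a large baseline model gives asymptotically exact posterior probabilities for all models that add up to $n^{1/3-\epsilon}$ of these covariates.

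Sec.~\ref{sec:setup} introduces the setting, bounds the error of the VBC and reviews earlier work. Sec.~\ref{sec:ep} treats the EP fixed point. Sec.~\ref{sec:accuracy} states the main result, and Sec.~\ref{sec:frozen} applies it to model averaging. Sec.~\ref{sec:illustrations} specializes to four links and Sec.~\ref{sec:conclusion} concludes. All proofs are in the supplementary material.

\section{Variational Integrated Likelihoods in Proportional Dimensions}
\label{sec:setup}

\subsection{Model and Prior Setup}

Let $\bX$ be the $n\times d$ matrix with rows $\bx_i^\top$. We assume that it has full column rank and no zero row. The function $z\mapsto p(y_i|z)$ is log-concave, or a point mass when $z_i$ is observed. A known latent variance other than one can be absorbed into the link. The prior is
\begin{equation}\label{eq:prior}
\bb\sim\N\big(\bm 0,\,g(\bX^\top\bX)^{-1}\big).
\end{equation}
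An intercept, if present, is a column of $\bX$ and shares this prior. We keep $g$ fixed, so that the average prior variance $gd/n$ of the linear predictors stays bounded. This differs from \citet{zs}, who take $g=n$ and a flat prior on the intercept.

With $\phi$ the standard normal density, define
\begin{equation}\label{eq:V}
\ell_i(\eta)=\int p(y_i|z)\,\phi(z-\eta)\,dz,\qquad V_i(\eta)=-\log\ell_i(\eta)+\frac{\eta^2}{2g}.
\end{equation}
Each $V_i$ combines one likelihood contribution with its share of the prior. Then
\begin{equation}\label{eq:evidence}
p(\by)=c_{\bX}\int\exp\Big\{-\sum_{i=1}^nV_i(\bx_i^\top\bb)\Big\}d\bb,\qquad c_{\bX}=\frac{|\bX^\top\bX|^{1/2}}{(2\pi g)^{d/2}}.
\end{equation}
We write $\bmu$ and $\bSig$ for the exact posterior mean and covariance of $\bb$.

\subsection{The Error of the Variational Bayes Criterion}

The optimal mean-field factors are $q(z_i)\propto p(y_i|z_i)\phi(z_i-\bx_i^\top\hat\bb)$ and $q(\bb)=\N(\hat\bb,\frac{g}{1+g}(\bX^\top\bX)^{-1})$, where $\hat\bb$ is the posterior mode. Substitution into the candidate's formula gives
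\begin{equation}\label{eq:vbc}
\log p_{\mathrm{VBC}}(\by)=-\sum_{i=1}^nV_i(\bx_i^\top\hat\bb)-\frac d2\log(1+g).
\end{equation}
This expression charges each coefficient as though the latent data had been observed. The excess charge is negligible for fixed $d$, but it accumulates as $d$ grows.

\begin{proposition}[Linear error of the VBC]\label{prop:vbc}
For the probit link and all $g,\delta>0$, there is a constant $c>0$ such that
\[
\log p(\by)-\log p_{\mathrm{VBC}}(\by)\ \ge\ cn
\]
for every design with $d\ge\delta n$ and every $\by\in\{0,1\}^n$.
\end{proposition}

\begin{proof}
See Sec.~\ref{app:vbc} of the supplementary material.
\end{proof}

The error is zero for the empty model. Along any chain of nested models from the empty model to $\bX$, the log Bayes factors for adding one covariate are therefore too small by at least a constant on average.

\subsection{Related Literature}

\citet{zhang} justify model selection by the evidence lower bound in fixed dimension. \citet{fasano} show that the mean-field probit posterior is inaccurate when $d\to\infty$ with $n$ fixed. General guarantees for Laplace approximations require $d^2\ll n$ \citep{katsevich}. Selection consistency for sparse generalized linear models is studied by \citet{lcm} and \citet{lilu}, for true models that are much smaller than the sample.

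In proportional dimensions, limits of normalized log partition functions are known for convex perceptron models \citep{st,talagrand} and for generalized linear models whose prior and likelihood generate the data \citep{barbier}. For linear regression, \citet{qiusen} and \citet{cflm} show that the Thouless--Anderson--Palmer correction to the mean-field objective captures this leading term. \citet{saenzsur} characterize finite-dimensional posterior marginals in generalized linear models by leave-one-out arguments. We also use leave-one-out arguments, but compare the exact and approximate posteriors on the same data, without passing to a limit.

EP and its free energy are due to \citet{ow00,ow05} and \citet{minka}. Its accuracy for probit-type models is well documented empirically \citep{kuss,chopin,anceschi}. \citet{db15,db18} prove accuracy results in fixed dimension, and \citet{opw} derive formal expansions of the error. \citet{seeger} give an algorithm that converges to a stationary point. We know of no earlier proof that the fixed point is unique for log-concave likelihoods, and of no earlier bound on the EP marginal likelihood for these models in proportional dimensions.

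Our proofs borrow several ideas. Convexity rests on the improved Poincar\'e inequality of \citet{cfm} and on the geodesic convexity of logarithms of quadratic forms \citep{wiesel}. It parallels the concavity result of \citet{challis} for Gaussian variational inference. That random projections can be Gaussian to order $1/n$, up to logarithms, is known from \citet{bcg}. We prove a version that survives exponential tilting and covers vector-valued conditional means.

\section{Obtaining the Moment-Matched Approximation}
\label{sec:ep}

EP replaces each $V_i$ by a quadratic function $\tilde V_i$, called a \textit{site}, with second derivative $\lambda_i^*$. Let $\N(\bmu_*,\bSig_*)$ be the distribution proportional to $\exp\{-\sum_i\tilde V_i(\bx_i^\top\bb)\}$, and put $m_i^*=\bx_i^\top\bmu_*$ and $s_i^*=\bx_i^\top\bSig_*\bx_i$. The sites form a \textit{fixed point with proper cavities} if, for every $i$, the cavity precision $1/s_i^*-\lambda_i^*+1/g$ is positive and
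\[
\nu_i^*(d\eta)=e^{\tilde V_i(\eta)-V_i(\eta)}\,\N(d\eta;m_i^*,s_i^*)
\]
is a probability measure with mean $m_i^*$ and variance $s_i^*$. Subtracting $\eta^2/(2g)$ from both $V_i$ and $\tilde V_i$ gives the usual formulation of EP. The approximation $p_{\mathrm{EP}}(\by)$ is the Gaussian integral obtained from \eqref{eq:evidence} by replacing $V_i$ with $\tilde V_i$.

To characterize fixed points, define for $m\in\R$ and $s>0$
\begin{equation}\label{eq:U}
U_i(m,s)=\frac12\log(2\pi es)+\sup_{\theta\in\R,\ \kappa\ge-1/(2g)}\Big\{-\frac{\kappa s}{2}-\log\int e^{-V_i(\eta)+\theta(\eta-m)-\kappa(\eta-m)^2/2}\,d\eta\Big\}
\end{equation}
and
\begin{equation}\label{eq:F}
\cF(\bmu_0,\bSig_0)=\sum_{i=1}^nU_i\big(\bx_i^\top\bmu_0,\ \bx_i^\top\bSig_0\bx_i\big)-\frac12\log|2\pi e\bSig_0|.
\end{equation}
This is the EP free energy, apart from the constraint on $\kappa$. The constraint is inactive at the solution, and it is what allows us to prove convexity on the whole domain. Let $\theta_i(m,s)$ and $\kappa_i(m,s)$ be the maximizers in \eqref{eq:U}, and put $\lambda_i(m,s)=1/s-\kappa_i(m,s)$. We collect their values at the arguments in \eqref{eq:F} in a vector $\bth$ and a diagonal matrix $\bLam$.

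\begin{theorem}[The EP fixed point is unique]\label{thm:unique}
Consider any design, link, outcomes and $g>0$ as in Sec.~\ref{sec:setup}.
\begin{enumerate}
\item[(a)] There is exactly one fixed point with proper cavities. Its moments $(\bmu_*,\bSig_*)$ are the only stationary point and the global minimizer of $\cF$, and $\log p_{\mathrm{EP}}(\by)=\log c_{\bX}-\min\cF$.
\item[(b)] Suppose that all leverages $\bx_i^\top(\bX^\top\bX)^{-1}\bx_i$ are at least $h>0$. There are $\epsilon,c\in(0,1)$, depending only on $g$ and $h$, such that each step of
\[
\bmu_0\leftarrow\bmu_0-\epsilon\,\bSig_0\bX^\top\bth,\qquad \bSig_0^{-1}\leftarrow(1-\epsilon)\bSig_0^{-1}+\epsilon\,\bX^\top\bLam\bX,
\]
started at the prior moments, multiplies $\cF-\min\cF$ by at most $1-c$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Sec.~\ref{app:unique} of the supplementary material.
\end{proof}

One step consists of a weighted least squares computation and $n$ separate concave problems in two variables.

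\section{Accuracy in Proportional Dimensions}
\label{sec:accuracy}

We write $\xi\prec\zeta$, or $\xi=\Op(\zeta)$, if for every $D>0$ there is a $C$ such that
\[
\Pr\{|\xi|>(\log n)^C\zeta\}\le n^{-D}
\]
for all large $n$, uniformly in any indices involved. Here $|\cdot|$ is the Euclidean norm for vectors. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Fix $g>0$, $\delta\in(0,1/2)$ and $K\ge1$, and assume the following.
\begin{enumerate}
\item[(i)] The dimension satisfies $\delta\le d/n\le1-\delta$.
\item[(ii)] The pairs $(\bx_i,y_i)$ are independent. After a common invertible linear transformation, either $\bx_i=\bm w_i$ for all $i$ or $\bx_i=(1,\bm w_i^\top)^\top$ for all $i$, where $\bm w_i\sim\N(\bm0,\bOm_i)$ and $K^{-1}\bI\preceq\bOm_i\preceq K\bI$.
\item[(iii)] The null-model pseudo-outcomes $\tilde z_i=\E[z_i\mid y_i,\bb=\bm0]$ satisfy $\tilde z_i\prec1$.
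\end{enumerate}
Condition (ii) allows an arbitrary nonsingular common covariance matrix, as well as heterogeneity between observations. It places no restriction on how $y_i$ depends on $\bx_i$. Condition (iii) is automatic for binary outcomes and is checked for other links in Sec.~\ref{sec:illustrations}.

\begin{theorem}[Polylogarithmic error]\label{thm:main}
Under conditions (i)--(iii), for a log-concave link and the prior \eqref{eq:prior} with fixed $g$,
\begin{equation}\label{eq:main}
\big|\log p(\by)-\log p_{\mathrm{EP}}(\by)\big|\prec1.
\end{equation}
Moreover,
\begin{equation}\label{eq:moments}
\big|\bSig^{-1/2}(\bmu_*-\bmu)\big|\prec n^{-1/2},\qquad \big\|\bSig^{-1/2}\bSig_*\bSig^{-1/2}-\bI\big\|_F\prec1.
\end{equation}
\end{theorem}

\begin{proof}
See Secs.~\ref{app:projection} and \ref{app:main} of the supplementary material.
\end{proof}

None of these errors is divided by the dimension. In particular, the EP mean is within $\Op(n^{-1/2})$ posterior standard deviations of the exact mean for all linear combinations of the coefficients at once. The theorem also determines the error of the VBC up to $\Op(1)$, as the computable quantity $\log p_{\mathrm{EP}}(\by)-\log p_{\mathrm{VBC}}(\by)$. Under (i)--(iii), $O(\log n)$ steps of the iteration in Theorem~\ref{thm:unique} suffice to attain \eqref{eq:main}. By a union bound, the conclusions hold simultaneously for any prespecified list of polynomially many models that satisfy (i)--(iii).

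\begin{corollary}[Unknown latent variance]\label{cor:sigma}
Let $\varepsilon_i$ have variance $\sigma^2$ and multiply the covariance in \eqref{eq:prior} by $\sigma^2$. Give $\sigma$ any prior on a fixed compact subinterval of $(0,\infty)$. Assume (i), (ii), and (iii) for the supremum of $|\tilde z_i|$ over that interval. Then \eqref{eq:main} holds after both marginal likelihoods are integrated over $\sigma$.
\end{corollary}

\begin{proof}
See the end of Sec.~\ref{app:main}.
\end{proof}

\section{Model Averaging with Fixed Sites}
\label{sec:frozen}

Posterior model probabilities require log Bayes factors with vanishing error. We obtain these by following the idea behind AVB, which \citet{zs} adapted from \citet{rossell}. The baseline model is now the large model with design $\bX$. We fit it once and keep its sites fixed when further covariates are added.

Let $\bm\xi_i$ be a vector of candidate covariates, and let $\bXi_\cS$ contain the candidate columns in a set $\cS$. Write $\mathrm{BF}_\cS$ for the exact Bayes factor of the design $(\bX,\bXi_\cS)$ against $\bX$, with the same $g$ in both priors. Let $\bth_*$ and $\bLam_*$ be the values of $\bth$ and $\bLam$ at the baseline fixed point, and put
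\begin{align*}
\bm u_\cS&=\bXi_\cS^\top\bth_*,\qquad \bH_\cS=\bXi_\cS^\top\big(\bLam_*-\bLam_*\bX\bSig_*\bX^\top\bLam_*\big)\bXi_\cS,\\
\bH^0_\cS&=\bXi_\cS^\top\big(\bI-\bX(\bX^\top\bX)^{-1}\bX^\top\big)\bXi_\cS .
\end{align*}
Using the baseline sites in both marginal likelihoods gives
\begin{equation}\label{eq:frozen}
\log\widetilde{\mathrm{BF}}_\cS=\frac12\bm u_\cS^\top\bH_\cS^{-1}\bm u_\cS-\frac12\log\frac{|g\bH_\cS|}{|\bH^0_\cS|}.
\end{equation}
Once the cross-products are stored, the cost of evaluating \eqref{eq:frozen} does not depend on $n$. Fixing the mean-field factors $q(z_i)$ at the baseline would give the same formula with slopes $V_i'(\bx_i^\top\hat\bb)$ and the constant weights $1+1/g$.

\begin{theorem}[Asymptotically exact Bayes factors from one fit]\label{thm:frozen}
Let the baseline model satisfy (i)--(iii), and let $1\le k\le n^{1/3}$. Suppose that there are at most $n^K$ candidates and that $\bm\xi_i=\bm\Gamma\bx_i+\bm\xi_i^\perp$, where the $\bm\xi_i^\perp$ are i.i.d.\ $\N(\bm0,\bOm_\xi)$, independent of $\bX$, with $\bOm_\xi$ nonsingular. Suppose that the outcomes are generated through the link from
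\[
z_i=\bx_i^\top\bb_0+\bm\xi_i^\top\bm\psi_0+\varepsilon_i,\qquad n\,\bm\psi_0^\top\bOm_\xi\bm\psi_0\le Kk\log n.
\]
Then
\[
\max_{|\cS|\le k}\big|\log\mathrm{BF}_\cS-\log\widetilde{\mathrm{BF}}_\cS\big|\prec\frac{k^{3/2}}{\sqrt n}.
\]
If $k\le n^{1/3-\epsilon}$ for a fixed $\epsilon>0$, then under any prior on $\{\cS:|\cS|\le k\}$ the total variation distance between the exact and approximate model posteriors tends to zero in probability.
\end{theorem}

\begin{proof}
See Sec.~\ref{app:frozen} of the supplementary material.
\end{proof}

For well-conditioned $\bOm_\xi$, the condition on $\bm\psi_0$ allows $k$ effects of order $\sqrt{\log n/n}$, which is the scale at which inclusion is uncertain. The baseline effects are restricted only through (iii).

\section{Illustrations for Deterministic and Stochastic Links}
\label{sec:illustrations}

The density in the integrand of \eqref{eq:U} is proportional to $\ell_i(\eta)\N(\eta;\check m,v)$ for some $\check m$, with $1/v=\kappa+1/g$. Let $\bar z$ and $\omega$ be the mean and variance of the density proportional to $p(y_i|z)\N(z;\check m,1+v)$. The mean and variance of $\eta$ are then
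\[
\check m+\frac{v}{1+v}(\bar z-\check m)\qquad\text{and}\qquad\frac{v}{1+v}+\Big(\frac{v}{1+v}\Big)^2\omega .
\]
EP thus uses the same latent moments as the mean-field algorithm, with the latent variance increased from $1$ to $1+v$.

\textbf{Probit, tobit and STAR models.} The link restricts $z_i$ to an interval or a point, so $\bar z$ and $\omega$ are truncated normal moments. For the probit model, $|\tilde z_i|=\sqrt{2/\pi}$. For the tobit model with a fixed censoring point, $|\tilde z_i|\le C(1+|y_i|)$. For the STAR model $y_i=\lfloor e^{z_i}\rfloor$, we have $|\tilde z_i|\le1+\log(1+y_i)$.

\textbf{Poisson log-normal model.} The link $p(y_i|z)\propto\exp(y_iz-e^z)$ is log-concave, and the moments require one-dimensional integration. Under $\bb=\bm0$, the conditional mode of $z_i$ lies in $[-1,\log(1+y_i)]$ and the mean is within one unit of it. Hence $|\tilde z_i|\le2+\log(1+y_i)$.

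In all four cases, (iii) holds when the model is correct and the second moment of the true linear predictor is bounded.

\section{Discussion \& Concluding Remarks}
\label{sec:conclusion}

For Gaussian designs and fixed $g$, the computational plan of \citet{zs} extends to proportional dimensions once the mean-field fit is replaced by moment matching. The fit has a unique solution, its log marginal likelihood has polylogarithmic error, and its sites can be reused across models that differ by a moderate number of weak covariates.

Several questions remain open. The accuracy proof uses Gaussian rows in an essential way. It also uses a curvature bound that degenerates as $g\to\infty$, so it does not cover $g=n$ or improper priors. We do not claim that the error in \eqref{eq:main} tends to zero, and the formal expansion of \citet{opw} suggests a remainder of order one. Nor do we prove accuracy simultaneously over all $2^d$ submodels. Finally, Theorem~\ref{thm:unique}(b) concerns the damped iteration stated there. If another EP schedule converges with proper cavities, it has the same limit, but we have not shown that the undamped schedule converges.

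\clearpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand\thesection{S\arabic{section}}
\renewcommand\theequation{S\arabic{equation}}

\section{Properties of a Single Observation}

Put $a=1/g$ and $b=1+1/g$. The positive constants $c$ and $C$ may change from line to line and never depend on $n$.

We use standard facts about a density proportional to $e^{-W}$ on $\R^d$ with $\nabla^2W\succeq\rho\bI$ \citep{bl,talagrand}. It satisfies the Poincar\'e inequality $\Var f\le\rho^{-1}\E|\nabla f|^2$. Lipschitz functions have sub-Gaussian tails, the mean squared distance to the mode is at most $d/\rho$, and marginals satisfy the same curvature bound. If $\bH_1\preceq\nabla^2W\preceq\bH_2$, the covariance matrix lies between $\bH_2^{-1}$ and $\bH_1^{-1}$.

\begin{lemma}[Regularity of the potentials]\label{lem:V}
On the real line, $V_i''=b-\Var(z_i|y_i,\eta)\in[a,b]$, and $V_i'(0)=-\tilde z_i$. The function $V_i$ extends analytically to the strip $|\operatorname{Im}\eta|\le1$, where $|V_i''|\le7+a$.
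\end{lemma}

\begin{proof}
The identities follow by differentiating \eqref{eq:V}, and log-concavity gives $\Var(z_i|y_i,\eta)\le1$; compare Lemmas 1 and 2 of \citet{zs}. For real $\eta$ and $t$,
\[
\ell_i(\eta+\ii t)=\ell_i(\eta)\,e^{t^2/2}\,\E\big[e^{\ii t(z_i-\eta)}\mid y_i,\eta\big].
\]
Let $\chi$ be the characteristic function of the centered conditional law of $z_i$. For $|t|\le1$ we have $|\chi|\ge1/2$, $|\chi'|\le1$ and $|\chi''|\le1$. Thus $\ell_i$ has no zero in the strip, and $|(\log\ell_i)''|\le1+|(\log\chi)''|\le7$.
\end{proof}

In the next lemma we drop the index $i$. Let $\nu_{m,s}$ be the probability measure proportional to the integrand in \eqref{eq:U} at the maximizer. We write $\nu(f)=\int f\,d\nu$ and call $(m,s)$ \textit{interior} if $\kappa(m,s)>-a/2$.

\begin{lemma}[The function $U$]\label{lem:U}
Suppose $a\le V''\le b$. The maximizer in \eqref{eq:U} is unique and continuous in $(m,s)$. The measure $\nu=\nu_{m,s}$ has mean $m$ and variance at most $s$, with equality at interior points. In addition:
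\begin{enumerate}
\item[(a)] $U$ is continuously differentiable, with $\partial_mU=\theta=\nu(V')$ and $\partial_sU=\lambda/2$, and $a/2\le\lambda\le b$. At interior points,
\begin{equation}\label{eq:stein}
\Cov_\nu(\eta,V')=\lambda s,\qquad \Var_\nu(V')-\nu(V'')=-\lambda(1-\lambda s).
\end{equation}
\item[(b)] Let $U^0(m,s)=U(m,s)-\frac a4(m^2+s)$. Then $U^0(m,e^u)$ is bounded below, nondecreasing in $u$, and jointly convex in $(m,u)$.
\item[(c)] On $\{s\ge s_0\}$, the functions $\theta$, $\kappa$ and $\lambda$ are Lipschitz, and their second derivatives are bounded at interior points. Along any segment in this set, $\nu_{m,s}(f)$ has Lipschitz constant at most $C\sup\nu_{m,s}(f^2)^{1/2}$. All constants depend only on $a$, $b$ and $s_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The objective in \eqref{eq:U} is strictly concave in $(\theta,\kappa)$. Restricting the integral to $\operatorname{sign}(\theta)(\eta-m)\in[\sqrt s/4,\sqrt s/2]$ shows that it tends to $-\infty$ at infinity, locally uniformly in $(m,s)$. This gives existence, uniqueness and continuity. The statements about the mean and variance are the first-order conditions.

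(a) The derivatives of $U$ follow from the envelope theorem. Write $\nu\propto e^{-W}$, so that $W'=V'-\theta+\kappa(\eta-m)$. Integration by parts gives $\nu(W')=0$, $\nu((\eta-m)W')=1$ and $\nu(W'^2)=\nu(W'')$. These yield $\theta=\nu(V')$ and \eqref{eq:stein}. The variance of $\nu$ lies between $1/(\kappa+b)$ and $1/(\kappa+a)$. Hence $\lambda\in[a,b]$ at interior points, and $\lambda=1/s+a/2\in[a/2,b]$ elsewhere.

(b) Choosing $\theta=am/2$ and $\kappa=1/s-a/2$ in \eqref{eq:U} gives $U^0\ge\min_\eta\{V(\eta)-a\eta^2/4\}>-\infty$. Monotonicity follows from $\lambda\ge a/2$.

For convexity, put $\rho=\kappa+a$, so that $W''\ge\rho$. We first show that every quadratic polynomial $f$ satisfies
\begin{equation}\label{eq:cfm}
\Var_\nu f\le\frac{\nu(f')^2}{\rho}+\frac{\Var_\nu f'}{2\rho}.
\end{equation}
The argument is that of \citet{cfm}. The function $w(\eta)=e^{W(\eta)}\int_\eta^\infty(f-\nu(f))e^{-W}$ grows polynomially and solves $W'w-w'=f-\nu(f)$. Integration by parts and the Poincar\'e inequality give
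\[
\Var_\nu f=\nu(f'w),\qquad \Var_\nu f=\nu(w'^2)+\nu(W''w^2)\ge\rho\,\nu(w)^2+2\rho\Var_\nu w.
\]
Subtracting the second relation from twice the first,
\[
\Var_\nu f\le2\nu(f')\nu(w)-\rho\,\nu(w)^2+2\Cov_\nu(f',w)-2\rho\Var_\nu w,
\]
and \eqref{eq:cfm} follows by completing the squares.

Take an interior point and translate $\eta$ so that $m=0$. Near this point, $G=U-\frac12\log(2\pi es)$ is, as a function of the moments $(m,m^2+s)$, the Legendre transform of the log partition function for the statistics $(\eta,\eta^2)$. Its derivative in the second moment is $-\kappa/2$. Its Hessian is $\Cov_\nu(\eta,\eta^2)^{-1}$, which by \eqref{eq:cfm} is at least $\diag(\rho,\rho/(2s))$. Along the curve $(t\alpha,se^{t\omega})$ we therefore have, at $t=0$,
\[
\frac{d^2U}{dt^2}=\frac{d^2G}{dt^2}\ge\rho\Big(\alpha^2+\frac{s\omega^2}{2}\Big)-\frac\kappa2\big(2\alpha^2+s\omega^2\big)=a\Big(\alpha^2+\frac{s\omega^2}2\Big).
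\]
The second derivative of $\frac a4(m^2+s)$ is half of the last expression. So $U^0(m,e^u)$ is convex near every interior point.

At all other points $\kappa=-a/2$. There $U^0(m,e^u)$ and its gradient coincide with those of the globally convex function
\[
\sup_\vartheta\Big\{\vartheta m-\log\int e^{-V(\eta)+a\eta^2/4+\vartheta\eta}\,d\eta\Big\}+\frac u2+\frac12\log(2\pi e).
\]
On any segment that is not entirely interior, consider its first and last non-interior points. The directional derivative is continuous, is nondecreasing before the first and after the last, and is no smaller at the last than at the first. It is thus no smaller at the end of the segment than at the start. This proves convexity.

(c) For $s\ge s_0$, we have $W''\in[a/2,\,b+1/s_0]$. Thus $\nu$ has bounded central moments of each order, and its density is bounded below on $[m-1,m+1]$. The covariance matrix of $(\eta-m,(\eta-m)^2)$ and its inverse are therefore bounded, as are the third cumulants of this pair. Center the coordinates at a given interior point. The inverse function theorem then bounds the first two derivatives of the natural parameters with respect to the moments, and hence those of $\theta$, $\kappa$ and $\lambda$ with respect to $(m,s)$. With $\kappa$ fixed at $-a/2$, the derivative $d\theta/dm=1/\Var_\nu(\eta)+a/2$ is bounded as well. Splitting a segment as in (b) gives the Lipschitz bounds. Finally, a derivative of $\nu(f)$ is the covariance of $f$ with a quadratic polynomial in $\eta-m$ that has bounded coefficients.
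\end{proof}

\section{Proofs}

All quantities in the theorems are invariant under multiplication of $\bX$ on the right by an invertible matrix. We use this freely.

\subsection{Proposition \ref{prop:vbc}: Linear error of the VBC}
\label{app:vbc}

Let $\hat\eta_i=\bx_i^\top\hat\bb$, let $h_i\le1$ be the leverages, and put $w_i=\bx_i^\top(\bb-\hat\bb)$. Under $q(\bb)$ we have $w_i\sim\N(0,h_i/b)$. By \eqref{eq:evidence} and \eqref{eq:vbc},
\[
\frac{p(\by)}{p_{\mathrm{VBC}}(\by)}=\E_q\exp\sum_i\Big\{\frac b2w_i^2-V_i(\hat\eta_i+w_i)+V_i(\hat\eta_i)\Big\}.
\]
Jensen's inequality, Taylor's formula and Lemma~\ref{lem:V} bound the logarithm from below by
\[
\sum_i\E_q\Big[w_i^2\int_0^1(1-r)\Var(z_i\mid y_i,\eta=\hat\eta_i+rw_i)\,dr\Big].
\]
For the probit link, the conditional variance is continuous and positive. Each term is thus nonnegative, and is at least $c(R,g)h_i$ when $|\hat\eta_i|\le R$. Since $\ell_i\le1$,
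\[
\frac1{2g}\sum_i\hat\eta_i^2\le\sum_iV_i(\hat\eta_i)\le\sum_iV_i(0)=n\log2.
\]
For $R=R(g,\delta)$ large enough, at most $d/2$ indices have $|\hat\eta_i|>R$. The remaining leverages sum to at least $d/2\ge\delta n/2$. \qed

\subsection{Theorem \ref{thm:unique}: Uniqueness and stability of the fixed point}
\label{app:unique}

By Lemma~\ref{lem:U}(a),
\begin{equation}\label{eq:grad}
\nabla_{\bmu}\cF=\bX^\top\bth,\qquad\nabla_{\bSig}\cF=\tfrac12\big(\bX^\top\bLam\bX-\bSig_0^{-1}\big).
\end{equation}
Join $(\bmu_0,\bSig_0)$ to $(\bmu_1,\bSig_1)$ by the curve
\[
\bmu_t=(1-t)\bmu_0+t\bmu_1,\qquad\bSig_t=\bSig_0^{1/2}e^{t\bm A}\bSig_0^{1/2},\qquad\bm A=\log\big(\bSig_0^{-1/2}\bSig_1\bSig_0^{-1/2}\big).
\]
Along it, $\log|\bSig_t|$ is affine. Also $\log(\bx_i^\top\bSig_t\bx_i)$ is convex, being the logarithm of a nonnegative combination of exponentials. By Lemma~\ref{lem:U}(b), $\varphi(t)=\cF(\bmu_t,\bSig_t)$ is the sum of a convex function and $\frac a4\{|\bX\bmu_t|^2+\tr(\bX^\top\bX\bSig_t)\}$. The latter has second derivative
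\begin{equation}\label{eq:strong}
\frac a2|\bX(\bmu_1-\bmu_0)|^2+\frac a4\tr\big(\bSig_0^{1/2}\bX^\top\bX\bSig_0^{1/2}\bm A^2e^{t\bm A}\big),
\end{equation}
which is positive if the endpoints differ. Thus $\cF$ has at most one stationary point. Since each $U_i^0$ is bounded below, $\cF$ has compact sublevel sets and attains its minimum.

At the minimizer, $\bSig_*^{-1}=\bX^\top\bLam_*\bX$ with positive weights. Hence $\lambda_i^*s_i^*\le1$, so $\kappa_i\ge0$ and all points $(m_i^*,s_i^*)$ are interior. Define
\begin{equation}\label{eq:site}
\tilde V_i(\eta)=U_i(m_i^*,s_i^*)-\tfrac12\lambda_i^*s_i^*+\theta_i^*(\eta-m_i^*)+\tfrac12\lambda_i^*(\eta-m_i^*)^2 .
\end{equation}
Because $\bX^\top\bth_*=\bm0$, these sites generate $\N(\bmu_*,\bSig_*)$. By \eqref{eq:U}, $\nu_i^*=\nu_{m_i^*,s_i^*}$, so they form a fixed point with proper cavities. Gaussian integration and $\sum_i\lambda_i^*s_i^*=d$ give $\log p_{\mathrm{EP}}(\by)=\log c_{\bX}-\min\cF$.

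Conversely, take any fixed point with proper cavities. The potential of $\nu_i^*$ has curvature at least $1/s_i^*-\lambda_i^*+a>0$ and variance $s_i^*$, which forces $\lambda_i^*\ge a$. As before, $1/s_i^*-\lambda_i^*\ge0$. The moment conditions now say that $(\tilde V_i'(m_i^*),\,1/s_i^*-\lambda_i^*)$ is the maximizer in \eqref{eq:U}. Hence \eqref{eq:grad} vanishes at $(\bmu_*,\bSig_*)$ and the sites are given by \eqref{eq:site}. This proves (a).

We next record a quantitative version. Suppose that the eigenvalues of $\bX^\top\bX$ and $\bSig_0$ lie in $[c,C]$, and let the curve end at $(\bmu_*,\bSig_*)$. Then $\|\bm A\|\le C$ and $\varphi'(1)=0$. By \eqref{eq:strong},
\[
c\big(|\bmu_*-\bmu_0|^2+\|\bm A\|_F^2\big)\le-\varphi'(0)\le C\,|\nabla\cF|\,\big(|\bmu_*-\bmu_0|+\|\bm A\|_F\big),
\]
where $|\nabla\cF|=|\nabla_{\bmu}\cF|+\|\nabla_{\bSig}\cF\|_F$ is evaluated at $(\bmu_0,\bSig_0)$. Together with $\varphi(0)-\varphi(1)\le-\varphi'(0)$, this gives
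\begin{equation}\label{eq:stability}
|\bmu_0-\bmu_*|+\|\bSig_0-\bSig_*\|_F\le C|\nabla\cF|,\qquad\cF(\bmu_0,\bSig_0)-\min\cF\le C|\nabla\cF|^2.
\end{equation}

For (b), take $\bX^\top\bX=\bI$. The iteration preserves the convex set $b^{-1}\bI\preceq\bSig_0\preceq2a^{-1}\bI$, on which $\bx_i^\top\bSig_0\bx_i\ge h/b$. By Lemma~\ref{lem:U}(c), the gradient \eqref{eq:grad} is Lipschitz on this set, with a constant depending only on $g$ and $h$. Here we use that the diagonal of $\bX\bM\bX^\top$ has Euclidean norm at most $\|\bM\|_F$. One step changes $\bmu_0$ by $-\epsilon\bSig_0\nabla_{\bmu}\cF$. It changes $\bSig_0$ by $-2\epsilon\bSig_0(\nabla_{\bSig}\cF)\bSig_0$, up to a term of Frobenius norm at most $C\epsilon^2|\nabla\cF|$. So $\cF$ decreases by at least $(c\epsilon-C\epsilon^2)|\nabla\cF|^2$. Choosing $\epsilon$ small and applying \eqref{eq:stability} proves (b). \qed

\subsection{Random projections of a log-concave measure}
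\label{app:projection}

Let $d\le n$ and $\bx\sim\N(\bm e,\bOm/n)$, where $|\bm e|\le n^{-1/2}$ and $\|\bOm\|\le K$. We represent $\bx$ as $\bB_1$, where $(\bB_s)_{s\le1}$ is a Brownian motion with drift $\bm e$ and covariance $\bOm/n$ per unit time. Outside an event of probability $e^{-cn}$, we have $\sup_s|\bB_s|\le C$.

A continuous martingale $\bm Y$ in a Euclidean space, started at zero and with total quadratic variation at most $v$, satisfies $\Pr(\sup_s|\bm Y_s|>r)\le Ce^{-cr^2/v}$ with absolute constants \citep{ks}. By stopping, it follows for any adapted matrix process that
\begin{equation}\label{eq:rule}
\sup_r\|\bH_r\|_F\prec\zeta\quad\Longrightarrow\quad\sup_s\Big|\int_0^s\bH_r\,d\bB_r\Big|\prec\frac{\zeta}{\sqrt n}.
\end{equation}
The drift obeys the same bound because $|\bm e|\le n^{-1/2}$. For a fixed matrix $\bH$, this and It\^o's formula give
\begin{equation}\label{eq:forms}
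|\bH\bx|\prec\frac{\|\bH\|_F}{\sqrt n},\qquad\Big|\bx^\top\bH\bx-\frac{\tr(\bOm\bH)}n\Big|\prec\frac{\|\bH\|_F}{n}.
\end{equation}

Let $\pi$ be a fixed centered density on $\R^d$ with $-\nabla^2\log\pi\succeq c\bI$. In this subsection $\bSig$ denotes its covariance. Let $L\ge\log n$ be a fixed power of $\log n$, and define
\[
\pi_{\bm w}(\bb)\propto e^{\bm w^\top\bb}\pi(\bb),\qquad N_p(f)=\sup_{|\bm w|\le L^2}\|f\|_{L^p(\pi_{\bm w})}.
\]
Call a polynomial map $F:\R^d\to\R^{d'}$ with $d'\le n$ \textit{admissible} if $\E_\pi F=\bm0$ and $N_4(\|\nabla F\|)\prec1$. The identity map is admissible.

\begin{lemma}[Gaussian behavior to order $1/n$]\label{lem:proj}
Let $F$ be admissible and $\bJ=\E_\pi[F\bb^\top]$. Let $\bM$ be a fixed matrix with $\|\bM\|\le C$, and put $v=\bx^\top\bSig\bx$. Then $\|\bJ\|\prec1$ and, simultaneously for all $\zeta=\alpha+\ii t$ with $|\zeta|\le L$,
\begin{align}
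\big|\E_\pi e^{\zeta\bx^\top\bb}-e^{\zeta^2v/2}\big|&\prec n^{-1}e^{\alpha^2v/2},\label{eq:P1}\\
\big|\E_\pi[Fe^{\zeta\bx^\top\bb}]-\bJ\bx\,\zeta e^{\zeta^2v/2}\big|&\prec n^{-1/2}e^{\alpha^2v/2},\label{eq:P2}\\
\big|\E_\pi[\bx^\top\bM\bb\,e^{\zeta\bx^\top\bb}]-\bx^\top\bM\bSig\bx\,\zeta e^{\zeta^2v/2}\big|&\prec n^{-1}e^{\alpha^2v/2}.\label{eq:P3}
\end{align}
\end{lemma}

\begin{proof}
Fix a complex matrix $\bZ$ with $\|\bZ\|\le2L$ and real part $\bZ_0$. Transposes are taken without conjugation. Put
\[
\tau(\bZ)=\frac{\tr(\bZ^\top\bOm\bZ\bSig)}n,\qquad Q(\bb)=\bb^\top\bZ^\top\bOm\bZ\bb-n\tau(\bZ),\qquad\gamma=\frac{\tau(\bZ)-\tau(\bZ_0)}2.
\]
Then $\E_\pi Q=0$ and $\gamma\prec1$. Also $\operatorname{Re}\gamma=-\tau(\operatorname{Im}\bZ)/2\le0$.

\textit{Step 1: Moment bounds.} Every $\pi_{\bm w}$ satisfies the Poincar\'e inequality with the same constant. Applying it to the square of a centered function gives its $L^4$ version. Moreover, the derivative of $\E_{\pi_{r\bm w}}f$ in $r$ is $\Cov_{\pi_{r\bm w}}(f,\bm w^\top\bb)$. Hence
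\begin{equation}\label{eq:poinc}
N_p(f-\E_\pi f)\le CL^2N_p(|\nabla f|),\qquad p=2,4.
\end{equation}
For a vector- or matrix-valued function $G$, let $[G]$ be the supremum of $N_2(\langle\bm u,G\rangle)$ over $\bm u$ of unit Euclidean or Frobenius norm. By \eqref{eq:poinc}, $N_4(\bm u^\top F)\prec|\bm u|$ and $N_4(\bm u^\top\bb)\prec|\bm u|$. Thus $\|\bJ\|\prec1$ and $\|\bJ\|_F\prec\sqrt n$. Summing over rows, $N_4(|\bm U\bb|)$ and $N_4(|\bm U^\top F|)$ are $\Op(\|\bm U\|_F)$ for any matrix $\bm U$. In particular, $N_4(Q)\prec\sqrt n$. The gradient of $F^\top\bm U\bb$ has norm at most $\|\nabla F\||\bm U\bb|+|\bm U^\top F|$. So \eqref{eq:poinc} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:crude}
[F]\prec1,\qquad[F\bb^\top-\bJ]\prec1,\qquad[Q]+[FQ]\prec\sqrt n,\qquad[Q^2]\prec n.
\end{equation}
These bounds also hold with $F=\bb$.

\textit{Step 2: An evolution equation.} Define
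\[
E_s(\bb)=\exp\{\bB_s^\top\bZ\bb-s\tau(\bZ_0)/2\},\qquad\cA_s(G)=\E_\pi[GE_s].
\]
It\^o's formula gives $dE_s=E_s\{\bb^\top\bZ^\top d\bB_s+(\gamma+Q/(2n))\,ds\}$. Therefore
\begin{equation}\label{eq:duhamel}
\cA_s(G)=e^{\gamma s}\E_\pi G+\int_0^se^{\gamma(s-r)}\Big\{\cA_r(G\bb^\top)\bZ^\top d\bB_r+\frac{\cA_r(GQ)}{2n}\,dr\Big\}.
\end{equation}
Since $\operatorname{Re}\gamma\le0$, integration by parts shows that the factor $e^{\gamma(s-r)}$ increases the bound in \eqref{eq:rule} by at most a factor $1+|\gamma|\prec1$.

Stop when $|\bB_s|$ reaches $C$ or $\E_\pi|E_s|$ reaches $2$. Up to that time, $|E_s|\pi$ is at most twice a density $\pi_{\bm w}$ with $|\bm w|\le L^2$, so the norm of $\cA_s(G)$ is at most $C[G]$. Apply \eqref{eq:duhamel} with $\bZ_0$ in place of $\bZ$ and $G=1$. By \eqref{eq:rule} and \eqref{eq:crude}, $\E_\pi|E_s|=1+\Op(n^{-1/2})$ up to the stopping time. The probability of stopping before time one is thus smaller than any power of $1/n$. We may therefore use \eqref{eq:crude} to bound $\cA_s$ on all of $[0,1]$.

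\textit{Step 3: Three substitutions.} All bounds below are uniform in $s$. Taking $G=1$ and $G=Q$ in \eqref{eq:duhamel} gives
\[
\cA_s(1)=e^{\gamma s}+\Op(n^{-1/2}),\qquad\cA_s(Q)\prec1.
\]
Hence $\cA_s(F\bb^\top)=\bJ\cA_s(1)+\cA_s(F\bb^\top-\bJ)$ differs from $e^{\gamma s}\bJ$ by $\Op(1)$ in Frobenius norm. Taking $G=F$ now gives
\[
\cA_s(F)=e^{\gamma s}\bJ\bZ^\top\bB_s+\Op(n^{-1/2}).
\]
Insert this estimate for $F=\bb$, together with $\cA_s(Q)\prec1$, into \eqref{eq:duhamel} with $G=1$. The result is
\[
\cA_1(1)=e^\gamma(1+R)+\Op(n^{-1}),
\]
where
\[
R=\int_0^1\bB_r^\top\bZ\bSig\bZ^\top d\bB_r=\frac{\bx^\top\bZ\bSig\bZ^\top\bx-\tau(\bZ)}2\prec n^{-1/2}.
\]
We may replace $1+R$ by $e^R$ at a cost of $\Op(n^{-1})$. Put $\Phi(\bZ)=\exp(\bx^\top\bZ\bSig\bZ^\top\bx/2)$, and note that $\Phi(\bZ_0)e^{-\tau(\bZ_0)/2}=1+\Op(n^{-1/2})$. We have shown that
\begin{equation}\label{eq:matrix}
\big|\E_\pi e^{\bx^\top\bZ\bb}-\Phi(\bZ)\big|\prec\frac{\Phi(\bZ_0)}n,\qquad\big|\E_\pi[Fe^{\bx^\top\bZ\bb}]-\bJ\bZ^\top\bx\,\Phi(\bZ)\big|\prec\frac{\Phi(\bZ_0)}{\sqrt n}.
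\end{equation}

\textit{Step 4: Uniformity.} Take $\bZ=\zeta\bI+\epsilon\bM$ with $|\zeta|\le L$ and complex $|\epsilon|\le1/L$. A union bound gives \eqref{eq:matrix} on a grid of pairs $(\zeta,\epsilon)$ with mesh $n^{-5}$, and on their real parts. When $|\bx|\le C$, the logarithms of $\E_\pi e^{\bx^\top\bZ_0\bb}$ and $\Phi(\bZ_0)$ have derivatives of order $\Op(1)$, so the ratio of these two quantities stays bounded between grid points. By Step 1, the two differences in \eqref{eq:matrix}, divided by $\Phi(\bZ_0)$, then have derivatives of order at most $\Op(n)$. Thus \eqref{eq:matrix} holds for all $(\zeta,\epsilon)$ simultaneously. Setting $\epsilon=0$ gives \eqref{eq:P1} and \eqref{eq:P2}. On the circle $|\epsilon|=1/L$ we have $\Phi(\bZ_0)\le Ce^{\alpha^2v/2}$. Cauchy's estimate for the derivative at $\epsilon=0$ of the first difference gives \eqref{eq:P3}.
\end{proof}

\subsection{Theorem \ref{thm:main}: Polylogarithmic error}
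\label{app:main}

Apply the transformation in (ii) and divide all rows by $\sqrt n$. Each $\bx_i$ then has the form considered in Sec.~\ref{app:projection}, with $\bOm_i$ padded by zeros if there is an intercept.

Outside an event of probability $e^{-cn}$, all $|\bx_i|$ lie in $[c,C]$, and so do the singular values of $\bX$ after deleting any set of at most two rows. The bounds on row norms and on $\|\bX\|$ are standard Gaussian estimates. For the smallest singular value, let $\bm u$ be a unit vector. If its non-intercept part is shorter than a small constant, the intercept column gives $|\bX\bm u|\ge1/2$. Otherwise the entries of $\sqrt n\bX\bm u$ are independent with bounded densities, so $\Pr(|\bX\bm u|\le2\epsilon)\le(C\epsilon)^{n-2}$. A net of mesh $\epsilon/C$ has at most $(C/\epsilon)^d$ points, and $d\le(1-\delta)n$. A small fixed $\epsilon$ completes the argument.

Let $\pi\propto\exp\{-\sum_iV_i(\eta_i)\}$, with $\eta_i=\bx_i^\top\bb$, be the posterior. Define
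\[
m_i=\bx_i^\top\bmu,\quad s_i=\bx_i^\top\bSig\bx_i,\quad\theta_i=\theta_i(m_i,s_i),\quad\lambda_i=\lambda_i(m_i,s_i),\quad\bS=\Big(\sum_i\lambda_i\bx_i\bx_i^\top\Big)^{-1}.
\]
The eigenvalues of $\bSig$, $\bS$ and $\bSig_*$ lie in $[c,C]$, and so do the $s_i$. We will show that $(\bmu,\bS)$ is almost a stationary point of $\cF$. A superscript $(i)$ marks quantities computed without the term $V_i$. These are independent of $\bx_i$.

\paragraph{Step 1: Adding one observation.}
Fix $i$ and put $\tilde\bb=\bb-\bmu^{(i)}$, $\check m_i=\bx_i^\top\bmu^{(i)}$ and $v_i=\bx_i^\top\bSig^{(i)}\bx_i\in[c,C]$. Strong convexity and (iii) give $|\bmu^{(i)}|\prec\sqrt n$, so $\check m_i\prec1$ by \eqref{eq:forms}. Let $\bar\nu_i$ be the probability measure proportional to $e^{-V_i}\N(\check m_i,v_i)$, and put
\[
\omega_i(f)=\bar\nu_i\big((\eta-\check m_i)f\big)/v_i.
\]
Call $f$ \textit{regular} if it is analytic on the strip $|\operatorname{Im}\eta|\le1$ and $\sup|f(\eta)|/(1+|\eta|^2)\prec1$ there. It may depend on all the data. Let $F$ and $\bM$ depend only on the other observations, with $F$ admissible for the law of $\tilde\bb$ under $\pi^{(i)}$ and $\|\bM\|\le C$. We claim that, for regular $f$,
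\begin{align}
\E_\pi f(\eta_i)&=\bar\nu_i(f)+\Op(n^{-1}),\label{eq:C1}\\
\E_\pi[F(\tilde\bb)f(\eta_i)]&=\omega_i(f)\,\bJ\bx_i+\Op(n^{-1/2}),\label{eq:C2}\\
\E_\pi[\bx_i^\top\bM\tilde\bb\,f(\eta_i)]&=\omega_i(f)\,\bx_i^\top\bM\bSig^{(i)}\bx_i+\Op(n^{-1}).\label{eq:C3}
\end{align}

To see this, let $\alpha$ solve $\alpha=-V_i'(\check m_i+\alpha v_i)$, and put $\eta_0=\check m_i+\alpha v_i$. Monotonicity of $V_i'$ gives $|\alpha|\le|V_i'(\check m_i)|\prec1$. As a function of $u$,
\[
e^{-V_i(\check m_i+u)}\propto e^{\alpha u}h(u-\alpha v_i),\qquad h(w)=e^{-V_i(\eta_0+w)+V_i(\eta_0)+V_i'(\eta_0)w}.
\]
By Lemma~\ref{lem:V}, $h(w)\ge e^{-bw^2/2}$ and $|h(w+\ii t)|\le Ce^{-aw^2/2}$ for real $w$ and $|t|\le1$. Shifting the contour in the Fourier transform gives
\[
f(\eta_0+w)h(w)=\int\hat H(t)e^{\ii tw}\,dt,\qquad\sup_te^{|t|}|\hat H(t)|\prec1.
\]
Each expectation in \eqref{eq:C1}--\eqref{eq:C3} is therefore a ratio of integrals over $t$ of the transforms in Lemma~\ref{lem:proj}, taken under $\pi^{(i)}$ at $\zeta=\alpha+\ii t$. Divide numerator and denominator by $e^{\alpha^2v_i/2}$. The range $|t|>3\log n$ contributes $\Op(n^{-2})$. On the remaining range, apply Lemma~\ref{lem:proj} conditionally on the other observations. Its uniformity in $\zeta$ allows $\alpha$ and $\hat H$ to depend on $\bx_i$. For $u\sim\N(0,v_i)$, the leading terms are $e^{\zeta^2v_i/2}=\E e^{\zeta u}$ and $\zeta e^{\zeta^2v_i/2}=\E[ue^{\zeta u}]/v_i$. The denominator becomes $\E h(u)+\Op(n^{-1})$, which is bounded below. This proves the claim.

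By \eqref{eq:C1}, the mean and variance $(\bar m_i,\bar s_i)$ of $\bar\nu_i$ differ from $(m_i,s_i)$ by $\Op(n^{-1})$. Also $\bar\nu_i=\nu_{\bar m_i,\bar s_i}$, with $\kappa=1/v_i>0$. Lemma~\ref{lem:U} gives
\begin{equation}\label{eq:sites}
\theta_i=\E_\pi V_i'(\eta_i)+\Op(n^{-1}),\qquad\lambda_i=\frac1{s_i}-\frac1{v_i}+\Op(n^{-1}).
\end{equation}

\paragraph{Step 2: Comparing $\bS$ with $\bSig$.}
Integration by parts under $\pi$ gives
\begin{equation}\label{eq:ibp}
\sum_i\bx_i\,\E_\pi V_i'(\eta_i)=\bm0,\qquad\sum_i\bx_i\Cov_\pi\big(\bb,V_i'(\eta_i)\big)^\top=\bI.
\end{equation}
With $\bm r_i=\Cov_\pi(\bb,\,V_i'(\eta_i)-\lambda_i\eta_i)$, the second identity becomes
\begin{equation}\label{eq:dyson}
\bS-\bSig=\bS\sum_i\bx_i\bm r_i^\top.
\end{equation}
Let $f$ be $V_i'(\eta)-\lambda_i\eta$ minus its posterior mean, so that $\bm r_i=\E_\pi[\tilde\bb f(\eta_i)]$. By \eqref{eq:C1}, $\bar\nu_i(f)\prec n^{-1}$. By \eqref{eq:stein} and Lemma~\ref{lem:U}(c), $\Cov_{\bar\nu_i}(\eta,f)\prec n^{-1}$. Thus $\omega_i(f)\prec n^{-1}$, and \eqref{eq:C2} and \eqref{eq:C3} give
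\begin{equation}\label{eq:r}
|\bm r_i|\prec n^{-1/2},\qquad\bx_i^\top\bM\bm r_i\prec n^{-1}.
\end{equation}
The first bound and \eqref{eq:dyson} imply
\begin{equation}\label{eq:frob}
\|\bS-\bSig\|_F\le C\Big(\sum_i|\bm r_i|^2\Big)^{1/2}\prec1.
\end{equation}

We also need a bound on traces. For a deterministic matrix $\bOm$ with $\|\bOm\|\le K$,
\[
\tr\{\bOm(\bS-\bSig)\}=\sum_i\bm r_i^\top\bOm\bSig\bx_i+\sum_i\bm r_i^\top\bOm(\bS-\bSig)\bx_i.
\]
The second sum is $\Op(1)$ by the Cauchy--Schwarz inequality and \eqref{eq:frob}. For the first, \eqref{eq:C2} with $f=\eta-m_i$ gives $\bSig\bx_i=\omega_i(f)\bSig^{(i)}\bx_i+\Op(n^{-1/2})$, with $\omega_i(f)\prec1$. By \eqref{eq:r} with $\bM=\bSig^{(i)}\bOm^\top$, each term is $\Op(n^{-1})$. Hence
\begin{equation}\label{eq:trace}
\tr\{\bOm(\bS-\bSig)\}\prec1.
\end{equation}

\paragraph{Step 3: The marginal variances.}
We show that
\begin{equation}\label{eq:diag}
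\bx_i^\top\bS\bx_i=s_i+\Op(n^{-1}).
\end{equation}
Steps 1 and 2 also apply to the sample without observation $i$. Combining \eqref{eq:frob} and \eqref{eq:trace} for that sample with \eqref{eq:forms},
\begin{equation}\label{eq:cavityvar}
\bx_i^\top\bS^{(i)}\bx_i=v_i+\Op(n^{-1}).
\end{equation}
The matrix $\bS^{(i)}$ uses the weights $\lambda_j^{(i)}$. We must compare it with $\bS_{-i}=(\sum_{j\ne i}\lambda_j\bx_j\bx_j^\top)^{-1}$, which uses the full-sample weights. In the rest of this step, $j$ ranges over indices other than $i$. Put $\delta_j=\lambda_j-\lambda_j^{(i)}$, $\bm u_j=\bS^{(i)}\bx_j$ and $t_j=\bm u_j^\top\bx_i\prec n^{-1/2}$. Two applications of the resolvent identity give
\begin{equation}\label{eq:resolvent}
\Big|\bx_i^\top(\bS_{-i}-\bS^{(i)})\bx_i+\sum_j\delta_jt_j^2\Big|\le C\sum_j\delta_j^2t_j^2.
\end{equation}

Consider the maps with coordinates $F_{1j}=\bx_j^\top\tilde\bb$ and $F_{2j}=(\bx_j^\top\tilde\bb)^2-s_j^{(i)}$. Both are admissible. For the second, $\|\nabla F_2\|\le C\max_j|\bx_j^\top\tilde\bb|$, and under each tilted measure these $n-1$ variables are sub-Gaussian with means at most $CL^2$. Let $\bJ_1,\bJ_2$ be the corresponding matrices and $\omega=\omega_i(1)\prec1$. By \eqref{eq:C2},
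\[
(m_j-m_j^{(i)})_j=\omega\bJ_1\bx_i+\Op(n^{-1/2}),\qquad\big(s_j-s_j^{(i)}+(m_j-m_j^{(i)})^2\big)_j=\omega\bJ_2\bx_i+\Op(n^{-1/2}),
\]
with errors in Euclidean norm. Since $\|\bJ_1\|,\|\bJ_2\|\prec1$, every coordinate of these two vectors is $\Op(n^{-1/2})$ by \eqref{eq:forms}. By \eqref{eq:sites} and Lemma~\ref{lem:U}(c), the segment from $(m_j^{(i)},s_j^{(i)})$ to $(m_j,s_j)$ is interior. A second-order Taylor expansion of $\lambda_j(\cdot,\cdot)$ at its first endpoint gives
\[
\delta_j=\omega\,\bm k_j^\top\bx_i+e_j,\qquad\sum_je_j^2\prec n^{-1}.
\]
The matrix with rows $\bm k_j^\top$ is $\bm D_1\bJ_1+\bm D_2\bJ_2$, where the bounded diagonal matrices $\bm D_1,\bm D_2$ contain the partial derivatives. It is independent of $\bx_i$ and has operator norm $\Op(1)$. In particular, $\delta_j\prec n^{-1/2}$. The right-hand side of \eqref{eq:resolvent} and $\sum_j|e_j|t_j^2$ are therefore both $\Op(n^{-1})$.

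It remains to bound $P(\bx_i)$, where $P(\bx)=\sum_j(\bm k_j^\top\bx)(\bm u_j^\top\bx)^2$. Apply It\^o's formula along the Brownian motion that ends at $\bx_i$. The gradient
\[
\nabla P(\bB_s)=\sum_j\big\{(\bm u_j^\top\bB_s)^2\bm k_j+2(\bm k_j^\top\bB_s)(\bm u_j^\top\bB_s)\bm u_j\big\}
\]
has norm $\Op(n^{-1/2})$, because each scalar coefficient is $\Op(n^{-1})$ and the matrices with rows $\bm k_j^\top$ and $\bm u_j^\top$ have operator norm $\Op(1)$. Furthermore,
\[
\tr\{\bOm_i\nabla^2P(\bB_s)\}=\sum_j\big\{2(\bm u_j^\top\bOm_i\bm u_j)\bm k_j+4(\bm u_j^\top\bOm_i\bm k_j)\bm u_j\big\}^\top\bB_s\prec1,
\]
since the vector multiplying $\bB_s$ is independent of it and has norm $\Op(\sqrt n)$. By \eqref{eq:rule}, $P(\bx_i)\prec n^{-1}$.

Together with \eqref{eq:cavityvar} and \eqref{eq:resolvent}, this shows that $\bx_i^\top\bS_{-i}\bx_i=v_i+\Op(n^{-1})$. The Sherman--Morrison formula and \eqref{eq:sites} now give
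\[
\frac1{\bx_i^\top\bS\bx_i}=\frac1{\bx_i^\top\bS_{-i}\bx_i}+\lambda_i=\frac1{s_i}+\Op(n^{-1}),
\]
which is \eqref{eq:diag}.

\paragraph{Step 4: Comparing with the fixed point.}
By \eqref{eq:diag} and Lemma~\ref{lem:U}(c), the entries of $\bth$ and $\bLam$ at $(\bmu,\bS)$ differ from $\theta_i$ and $\lambda_i$ by $\Op(n^{-1})$. By \eqref{eq:grad}, \eqref{eq:sites}, the first identity in \eqref{eq:ibp} and the definition of $\bS$, we get $|\nabla\cF(\bmu,\bS)|\prec n^{-1/2}$. The stability bound \eqref{eq:stability} gives
\[
|\bmu-\bmu_*|+\|\bS-\bSig_*\|_F\prec n^{-1/2}.
\]
With \eqref{eq:frob}, this proves \eqref{eq:moments}. With \eqref{eq:diag}, it also gives $\sum_i\{(\bar m_i-m_i^*)^2+(\bar s_i-s_i^*)^2\}\prec n^{-1}$. Since $\bar m_i\prec1$, \eqref{eq:C1} and Lemma~\ref{lem:U}(c) imply that, for regular $f_1,\dots,f_n$,
\begin{equation}\label{eq:marginals}
\sum_i\big|\E_\pi f_i(\eta_i)-\nu_i^*(f_i)\big|^2\prec n^{-1},\qquad\text{and hence}\qquad\sum_i\big|\E_\pi f_i(\eta_i)-\nu_i^*(f_i)\big|\prec1.
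\end{equation}

\paragraph{Step 5: The marginal likelihood.}
For $t\in[0,1]$, let $V_i^t(\eta)=-t\log\ell_i(\eta)+\eta^2/(2g)$. These functions satisfy the same curvature and strip bounds as $V_i$, and $|(V_i^t)'(0)|\le|\tilde z_i|$. No other property of the potentials has been used. Theorem~\ref{thm:unique} and Steps 1--4 therefore hold for each $t$, with the same constants.

Let $\Delta(t)$ be the exact log marginal likelihood minus its EP approximation for these potentials. The $V_i^0$ are quadratic, so $\Delta(0)=0$. The optimizers in \eqref{eq:U} and \eqref{eq:F} are unique and stay in compact sets as $t$ varies. Two applications of the envelope theorem give
\[
\Delta'(t)=\sum_i\big\{\E_{\pi^t}f_i(\eta_i)-\nu_i^{*t}(f_i)\big\},\qquad f_i=\log\ell_i-\log\ell_i(0).
\]
The $f_i$ are regular. By \eqref{eq:marginals}, $\Delta'(t)\prec1$ for each $t$, with constants that do not depend on $t$.

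There is also a crude bound that holds for all $t$ simultaneously. Strong convexity gives $\sup_t|\bmu^t|\prec\sqrt n$. Applying \eqref{eq:stability} at $(\bm0,\bI)$, where $|\theta_i|\le|\tilde z_i|+C$, gives $\sup_t|\bmu_*^t|\prec\sqrt n$. Hence $\sup_t|\Delta'(t)|\prec n$. Given $D$, Fubini's theorem and Markov's inequality provide a $C$ such that, with probability at least $1-n^{-D}$, the set $\{t:|\Delta'(t)|>(\log n)^C\}$ has Lebesgue measure at most $n^{-2}$. Therefore $|\Delta(1)|\le\int_0^1|\Delta'(t)|\,dt\prec1$. This is \eqref{eq:main}. \qed

\paragraph{Proof of Corollary \ref{cor:sigma}.}
Dividing $z_i$ and $\bb$ by $\sigma$ gives the unit variance model with $\ell_{i,\sigma}(\eta)=\sigma^{-1}\int p(y_i|z)\phi(z/\sigma-\eta)\,dz$. Differentiation gives
\[
\sigma\,\partial_\sigma\log\ell_{i,\sigma}=(\log\ell_{i,\sigma})''+\{(\log\ell_{i,\sigma})'\}^2+\eta\,(\log\ell_{i,\sigma})',
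\]
which is regular. The argument of Step 5, with $\sigma$ in place of $t$, shows that the error has total variation $\Op(1)$ over the interval. By Theorem~\ref{thm:main} it is $\Op(1)$ at one endpoint, and thus uniformly in $\sigma$. A uniform bound on the log ratio of two integrands also bounds the log ratio of their integrals. \qed

\subsection{Theorem \ref{thm:frozen}: Bayes factors from one fit}
\label{app:frozen}

We keep the scaling of Sec.~\ref{app:main}. For an offset $\bm o\in\R^n$, define
\[
G(\bm o)=\log\int\exp\Big\{-\sum_iV_i(\bx_i^\top\bb+o_i)\Big\}d\bb,
\]
and define $\tilde G$ in the same way from the baseline sites. Since $\bX^\top\bth_*=\bm0$,
\[
\tilde G(\bm o)-\tilde G(\bm0)=-\bth_*^\top\bm o-\tfrac12\bm o^\top\bM_*\bm o,\qquad\bM_*=\bLam_*-\bLam_*\bX\bSig_*\bX^\top\bLam_*.
\]
By \eqref{eq:evidence},
\begin{equation}\label{eq:BF}
\mathrm{BF}_\cS=\frac{|\bH_\cS^0|^{1/2}}{(2\pi g)^{|\cS|/2}}\int e^{G(\bXi_\cS\bm\psi)-G(\bm0)}\,d\bm\psi.
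\end{equation}
The same formula with $\tilde G$ gives \eqref{eq:frozen}.

\paragraph{Step 1: Derivatives of $G$.}
Let $\bm V'$ be the vector with entries $V_i'(\eta_i+o_i)$. With expectations under the posterior with offset $\bm o$,
\[
\nabla G=-\E\bm V',\qquad\nabla^2G=\Cov(\bm V')-\diag(\E V_i'').
\]
The diagonal entries of $\bM_*$ are $\lambda_i^*(1-\lambda_i^*s_i^*)$. So \eqref{eq:marginals} and Lemma~\ref{lem:U}(a) give
\begin{equation}\label{eq:zero}
|\nabla G(\bm0)+\bth_*|\prec n^{-1/2},\qquad\tr\{\nabla^2G(\bm0)+\bM_*\}\prec1,\qquad|\bth_*|\prec\sqrt n.
\end{equation}
The Poincar\'e inequality gives $\|\nabla^2G\|\le C$ everywhere. The derivative of $\tr\nabla^2G$ in a unit direction $\bm u$ is
\[
-\Cov\Big(|\bm V'-\E\bm V'|^2-\sum_iV_i'',\ \bm u^\top\bm V'\Big)+\sum_iu_i\big\{2\Cov(V_i',V_i'')-\E V_i'''\big\}.
\]
The $V_i'''$ are bounded, by Lemma~\ref{lem:V} and Cauchy's estimate. By the Poincar\'e inequality, the two arguments of the first covariance have variances at most $Cn$ and $C$. Thus $\tr\nabla^2G$ is $C\sqrt n$-Lipschitz. Consequently, the remainder
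\[
T(\bm o)=G(\bm o)-G(\bm0)-\nabla G(\bm0)^\top\bm o+\tfrac12\bm o^\top\bM_*\bm o
\]
satisfies, for all $\bm o$,
\begin{equation}\label{eq:T}
|\nabla T(\bm o)|\le C|\bm o|,\qquad|\tr\nabla^2T(\bm o)|\le(\log n)^C+C\sqrt n\,|\bm o|.
\end{equation}
Given $D$, the design bounds, \eqref{eq:zero} and \eqref{eq:T} hold on an event $\mathcal G$ that depends only on $(\bX,\by)$ and has probability at least $1-n^{-D}$.

\paragraph{Step 2: Candidates independent of the outcomes.}
Let $\Pr_0$ be the law that keeps the marginal distribution of $(\bX,\bm z,\by)$ and makes the $\bm\xi_i^\perp$ independent of it. Condition on $(\bX,\by)\in\mathcal G$ and fix $\cS$ with $|\cS|\le k$. Both Bayes factors depend on $\bXi_\cS$ only through the column space of $(\bX,\bXi_\cS)$. We may therefore assume that $\bXi_\cS$ has independent $\N(0,1/n)$ entries.

Put $u=k(\log n)^2$. Outside an event of probability $Ce^{-u}$,
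\[
\|\bXi_\cS\|\le C,\qquad\bH^0_\cS\succeq c\bI,\qquad|\bXi_\cS^\top\bth_*|\le(\log n)^C\sqrt u.
\]
The exact and approximate integrands in \eqref{eq:BF} are then strongly log-concave, with curvature at least $a\bH_\cS^0\succeq c\bI$. By \eqref{eq:zero}, their modes are within $(\log n)^C\sqrt u$ of the origin. Each puts all but a fraction $e^{-u}$ of its mass in a centered ball of radius $R=(\log n)^C\sqrt k$, for a suitable $C$.

For a fixed $\bm\psi$ in this ball, $\bXi_\cS\bm\psi$ is the endpoint of a Brownian motion in $\R^n$ with covariance $|\bm\psi|^2\bI/n$. Its norm stays below $CR$ outside an event of probability $e^{-cn}$. It\^o's formula, \eqref{eq:T} and the martingale tail bound give
\[
|T(\bXi_\cS\bm\psi)|\le CR^2\sqrt{\frac un}+\frac{R^2}{n}\big\{(\log n)^C+C\sqrt n\,R\big\}\le(\log n)^{C}\frac{k^{3/2}}{\sqrt n}
\]
outside an event of probability $Ce^{-2u}$. A net of mesh $n^{-2}$ in the ball has at most $e^{Ck\log n}$ points. The gradient bound in \eqref{eq:T} extends the estimate from the net to the whole ball. By \eqref{eq:zero}, replacing $\nabla G(\bm0)$ by $-\bth_*$ costs at most $(\log n)^CR/\sqrt n$. It follows that
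\begin{equation}\label{eq:single}
\big|\log\mathrm{BF}_\cS-\log\widetilde{\mathrm{BF}}_\cS\big|\le(\log n)^C\frac{k^{3/2}}{\sqrt n}
\end{equation}
outside an event of conditional probability $Ce^{-u}$. Let $\mathcal B$ be the event that $\mathcal G$ holds and \eqref{eq:single} fails for some $|\cS|\le k$. A union bound gives $\Pr_0(\mathcal B)\le Cn^{Kk}e^{-u}$.

\paragraph{Step 3: Change of measure.}
Put $v_0=\bm\psi_0^\top\bOm_\xi\bm\psi_0$. The density of the true law with respect to $\Pr_0$ is a product over observations. Each factor is the density of the Gaussian pair $(\bm\psi_0^\top\bm\xi_i^\perp,\ \bm\psi_0^\top\bm\xi_i^\perp+\varepsilon_i)$ with respect to the product of its marginals. The squared correlation of this pair is $v_0/(1+v_0)$, so each factor has second moment $1+v_0$. By the Cauchy--Schwarz inequality,
\[
\Pr(\mathcal B)^2\le(1+v_0)^n\,{\Pr}_0(\mathcal B)\le Cn^{2Kk}e^{-k(\log n)^2},
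\]
which is smaller than any power of $1/n$. This proves the uniform bound. If all log Bayes factors are accurate to within $\epsilon_n$, the exact and approximate posterior probabilities differ by a factor of at most $e^{2\epsilon_n}$. The statement about total variation follows. \qed

\end{document}
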